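# A Short Error Analysis of Coefficient Regularization under Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** ***We give an elementary proof of the error bound of Luo and Chang for coefficient regularized least squares with strongly mixing samples. The estimator is the real part of a ridge estimator with imaginary parameter, so one inner product identity controls its sample error for every smoothness index $r>0$. The only probabilistic estimate needed is a variance bound for bounded variables, which we also prove. The resulting inequality has fewer terms than the original, depends less strongly on the confidence level, and holds for all $0<\lambda<1$ simultaneously.***

**Keywords:** Coefficient Regularization. Strong Mixing. Imaginary Shift.

## 1. Introduction and Main Results

Regularized kernel regression usually penalizes the norm of the fitted function. Coefficient regularization penalizes its coefficients instead, and can thereby exploit more smoothness in the target. This note concerns its error when the observations are dependent.

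Let $X$ be a compact metric space and $\rho$ a Borel probability measure on $Z=X\times[-M,M]$, with marginal $\rho_X$. The goal is to estimate $f_\rho(x)=\mathrm E(y\mid x)$ from observations $z_j=(x_j,y_j)$, $1\le j\le m$, each with law $\rho$.

Let $K$ be a Mercer kernel on $X$, that is, continuous, symmetric and positive semidefinite. Write $H_K$ for its reproducing kernel Hilbert space, $K_x=K(x,\cdot)$, and $\kappa^2=\sup_xK(x,x)$. The algorithm, which belongs to the framework of Wu and Zhou [2], is

$$f_z=f_{a_z},\qquad f_a=\sum_{j=1}^m a_jK_{x_j},\qquad a_z=\arg\min_{a\in\mathbb R^m}\Big\{\frac1m\sum_{j=1}^m(f_a(x_j)-y_j)^2+\lambda m\sum_{j=1}^m a_j^2\Big\}.\tag{1.1}$$

Dependence is measured by

$$\alpha_l=\sup\big\{|P(F\cap G)-P(F)P(G)|:\ k\ge1,\ F\in\sigma(z_j:j\le k),\ G\in\sigma(z_j:j\ge k+l)\big\}.$$

The sequence is strongly mixing if $\alpha_l\to0$. Smoothness is measured by the integral operator $L_Kf=\int_XK(\cdot,t)f(t)\,d\rho_X(t)$ on $L^2_{\rho_X}$. For $0<\delta\le\infty$, with $\delta/(2+\delta)=1$ at $\delta=\infty$, put

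$$A=1+\sum_{l=1}^{m-1}\alpha_l,\qquad B=\sum_{l=1}^{m-1}\alpha_l^{\frac{\delta}{2+\delta}},\qquad \varepsilon=\sqrt{\frac Am},\qquad Q=m^{-\frac12}\lambda^{-\frac14}\big(1+\lambda^{-\frac14}\varepsilon^{\frac12}\big).$$

**Theorem 1** *Let $f_\rho=L_K^r\varphi$ with $r>0$ and $\varphi\in L^2_{\rho_X}$, and let $0<\eta<1$. With probability at least $1-\eta$, for all $0<\lambda<1$,*

$$\|f_z-f_\rho\|_{\rho_X}\le c'\lambda^{\min\{\frac r2,1\}}+c\,\eta^{-\frac34}\,Q\,A^{\frac12}\lambda^{\min\{\frac{2r-1}4,0\}}.\tag{1.2}$$

*On the same event the following bounds hold for every $0<\delta\le\infty$.*

*(i) If $0<r\le\frac32$, then*

$$\|f_z-f_\rho\|_{\rho_X}\le\frac{c'}\eta\lambda^{\frac r2}+\frac c\eta\,Q\Big[1+\lambda^{\min\{\frac{(2r-1)\delta}{4(2+\delta)},0\}}B^{\frac12}+\lambda^{\frac{2r-1}4}A^{\frac12}\Big].$$

*(ii) If $r>\frac32$, then*

$$\|f_z-f_\rho\|_{\rho_X}\le\frac{c'}\eta\lambda^{\min\{\frac r2,1\}}+\frac c\eta\Big[m^{-\frac34}A^{\frac34}+Q\big(1+B^{\frac12}\big)\Big].$$

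*The constants $c,c'$ depend only on $M,\kappa,r$ and $\|\varphi\|_{\rho_X}$.*

Parts (i) and (ii) are Theorem 1 of Luo and Chang [1], with two misprinted displays corrected. One display of the algorithm in [1] omits the factor $m$ in the penalty, which the introduction and Lemma 2 of that paper both use. The display for (ii) has lost its brackets and has $m^{-3/2}$ for $m^{-1/2}$. It is false as printed, as the remark in Section 4 shows. We state the form to which the Hölder estimate following (3.3) in [1] leads.

The argument of [1] follows the integral operator method of Smale and Zhou [3], which Sun and Wu applied to mixing samples [4] and to coefficient regularization [5]; see also Sun and Guo [6]. It compares operators of the form $(T^2+\lambda)^{-1}$, invokes the perturbation inequality for operator square roots, and arrives at four error terms. Two of them require a further approximation estimate, which causes the split at $r=\frac32$. That split also appears in the more general setting of [7]. The moment estimates are not written out in [1]. In this literature they come from the Hilbert space covariance inequality of Dehling and Philipp [8]; see, for example, [9].

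The proof below subtracts two equations that are linear in $T$. It needs neither the square root inequality, nor the further approximation estimate, nor $(2+\delta)$-th moments, nor the result of [8].

Its two devices are known. Regularization by shifts goes back at least to Faddeeva [10], and Kabaila [11] studied the imaginary shift of a perturbed self-adjoint operator. Kuo and Cohen [12] record, for linear models, that the real part is a Tikhonov solution. Complex resolvents are used for kernel regression, through contour integrals, in [13]. The Gaussian step in Lemma 3 is the standard argument for the little Grothendieck inequality [14, 15], and the scalar step is Ibragimov's covariance bound [16], obtained from Hoeffding's identity. The contribution here is to combine them into a short proof of Theorem 1.

## 2. Estimation of Approximation Error

The symbol $\lesssim$ hides constants depending only on $M,\kappa,r,\|\varphi\|_{\rho_X}$. Let $J:H_K\to L^2_{\rho_X}$ send a function to its equivalence class. The reproducing property gives $J^*f=\int f(x)K_x\,d\rho_X$. Hence $L_K=JJ^*$, and its spectrum lies in $[0,\kappa^2]$. Put

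$$T=J^*J=\mathrm E(K_x\otimes K_x),\qquad b=J^*f_\rho=\mathrm E(yK_x),\qquad \mu=\sqrt\lambda .$$

In Lemmas 1 and 2 we complexify the Hilbert spaces. Taking real parts does not increase norms and commutes with real operators. For real $s$,

$$\operatorname{Re}\frac1{s+i\mu}=\frac s{s^2+\lambda}.\tag{2.1}$$

**Lemma 1** *The function $h=J^*(L_K+i\mu)^{-1}f_\rho$ satisfies $(T+i\mu)h=b$, and*

$$\|f_\rho-\operatorname{Re}h\|_{\rho_X}\lesssim\lambda^{\min\{\frac r2,1\}},\qquad \|h\|_K\lesssim\lambda^{\min\{\frac{2r-1}4,0\}}.$$

**Proof:** The equation follows from $TJ^*=J^*L_K$. By (2.1) and $JJ^*=L_K$,

$$f_\rho-J\operatorname{Re}h=\lambda L_K^r(L_K^2+\lambda)^{-1}\varphi,\qquad \|h\|_K^2=\big\langle L_K^{2r+1}(L_K^2+\lambda)^{-1}\varphi,\varphi\big\rangle_{\rho_X}.$$

For $0\le s\le\kappa^2$, the quotient $s^p/(s^2+\lambda)$ is at most $(s^2+\lambda)^{p/2-1}\le\lambda^{p/2-1}$ if $0<p\le2$, and at most $\kappa^{2(p-2)}$ if $p>2$. Apply the spectral theorem with $p=r$ and $p=2r+1$. ∎

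## 3. Estimates of Sample Errors

The empirical versions of $T$ and $b$ are

$$\hat T=\frac1m\sum_{j=1}^mK_{x_j}\otimes K_{x_j},\qquad \hat b=\frac1m\sum_{j=1}^my_jK_{x_j}.$$

**Lemma 2** *For every sample and every $\lambda>0$,*

$$\|f_z-\operatorname{Re}h\|_{\rho_X}\le\Big(\|\hat b-b\|_K+\|\hat T-T\|\,\|h\|_K\Big)\Big(\frac1\mu+\frac{\|\hat T-T\|}{\mu^2}\Big)^{\frac12}.$$

**Proof:** Give $\mathbb R^m$ the norm $\|v\|_m^2=\frac1m\sum_jv_j^2$, and let $Sf=(f(x_j))_{j\le m}$ and $\mathbf y=(y_j)_{j\le m}$. Then $S^*v=\frac1m\sum_jv_jK_{x_j}$, so $\hat T=S^*S$ and $\hat b=S^*\mathbf y$.

With $v=ma$ we have $f_a=S^*v$, and the objective in (1.1) is $\|SS^*v-\mathbf y\|_m^2+\lambda\|v\|_m^2$. Its minimizer is $((SS^*)^2+\lambda)^{-1}SS^*\mathbf y$. By (2.1),

$$f_z=\operatorname{Re}\hat h,\qquad\text{where }\ \hat h=S^*(SS^*+i\mu)^{-1}\mathbf y\ \text{ satisfies }\ (\hat T+i\mu)\hat h=\hat b.$$

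Subtract the equation for $h$. The difference $e=\hat h-h$ satisfies

$$(\hat T+i\mu)e=u,\qquad u:=\hat b-b-(\hat T-T)h.$$

Taking the inner product with $e$ gives

$$\langle\hat Te,e\rangle_K+i\mu\|e\|_K^2=\langle u,e\rangle_K .\tag{3.1}$$

The imaginary part of (3.1) gives $\|e\|_K\le\|u\|_K/\mu$. The real part then gives $\langle\hat Te,e\rangle_K\le\|u\|_K^2/\mu$. Therefore

$$\|\operatorname{Re}e\|_{\rho_X}^2\le\|Je\|_{\rho_X}^2=\langle\hat Te,e\rangle_K+\langle(T-\hat T)e,e\rangle_K\le\|u\|_K^2\Big(\frac1\mu+\frac{\|\hat T-T\|}{\mu^2}\Big).$$

The triangle inequality for $u$ completes the proof. ∎

It remains to bound $\hat b-b$ and $\hat T-T$, neither of which depends on $\lambda$. For a function $\xi$ on $Z$, write $D\xi=\frac1m\sum_j\xi(z_j)-\int\xi\,d\rho$.

**Lemma 3** *If $\xi$ is a measurable map from $Z$ to the unit ball of a separable real Hilbert space, then $\mathrm E\|D\xi\|^2\le4\pi\varepsilon^2$.*

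**Proof:** First let $\xi$ be scalar. Since $\xi=-1+\int_{-1}^1\mathbf 1_{\{\xi>s\}}\,ds$,

$$\operatorname{Cov}\big(\xi(z_j),\xi(z_{j+l})\big)=\int_{-1}^1\!\int_{-1}^1\operatorname{Cov}\big(\mathbf 1_{\{\xi(z_j)>s\}},\mathbf 1_{\{\xi(z_{j+l})>t\}}\big)\,ds\,dt\le4\alpha_l$$

for $l\ge1$. Summing over pairs of indices,

$$\mathrm E(D\xi)^2\le\frac1m\Big(1+8\sum_{l=1}^{m-1}\alpha_l\Big)\le8\varepsilon^2.\tag{3.2}$$

In general, projection onto the first $d$ basis vectors and monotone convergence allow us to assume that $\xi$ takes values in $\mathbb R^d$. Let $\gamma$ be a standard Gaussian vector independent of the sample, and set

$$\xi_\gamma(z)=\|\xi(z)\|\operatorname{sgn}\langle\gamma,\xi(z)\rangle\in[-1,1].$$

Rotation invariance and $\mathrm E|\gamma_1|=\sqrt{2/\pi}$ give $\xi(z)=\sqrt{\pi/2}\;\mathrm E_\gamma[\gamma\,\xi_\gamma(z)]$. By Fubini's theorem and Cauchy–Schwarz,

$$\|D\xi\|^2=\sqrt{\tfrac\pi2}\;\mathrm E_\gamma\big[\langle\gamma,D\xi\rangle\,D\xi_\gamma\big]\le\sqrt{\tfrac\pi2}\;\|D\xi\|\,\big(\mathrm E_\gamma(D\xi_\gamma)^2\big)^{\frac12}.$$

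Thus $\|D\xi\|^2\le\frac\pi2\,\mathrm E_\gamma(D\xi_\gamma)^2$. Average over the sample and apply (3.2) to each $\xi_\gamma$. ∎

**Proof of Theorem 1:** The vector $yK_x$ has norm at most $M\kappa$, and the operator $K_x\otimes K_x$ has Hilbert–Schmidt norm at most $\kappa^2$. Both spaces are separable because $X$ is compact and $K$ is continuous. Put $\tau=\varepsilon\sqrt{8\pi/\eta}$. By Lemma 3 and Markov's inequality, each of the bounds

$$\|\hat b-b\|_K\le M\kappa\tau,\qquad \|\hat T-T\|_{HS}\le\kappa^2\tau$$

fails with probability at most $\eta/2$. When both hold, Lemma 2 gives, for every $\lambda$,

$$\|f_z-f_\rho\|_{\rho_X}\le\|f_\rho-\operatorname{Re}h\|_{\rho_X}+\big(M\kappa+\kappa^2\|h\|_K\big)\,\tau\lambda^{-\frac14}\big(1+\kappa\tau^{\frac12}\lambda^{-\frac14}\big).$$

Inserting Lemma 1 proves (1.2).

For (i) and (ii), consider the factor $A^{1/2}\lambda^{\min\{(2r-1)/4,0\}}$ in (1.2). If $r\le\frac12$, it is the last term in the bracket of (i). If $r>\frac12$, it equals $A^{1/2}$, and $A^{1/2}\le1+B^{1/2}$ because $\alpha_l\le\alpha_l^{\delta/(2+\delta)}$. Since $1\le\eta^{-3/4}\le\eta^{-1}$, both parts follow. ∎

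## 4. The Learning Rates

**Corollary 1** *Under the hypotheses of Theorem 1, suppose that $\alpha_l=O(l^{-t})$ for some $t>0$. Let $m\ge2$, and define*

$$(\lambda,\ g(r))=\begin{cases}\big(\varepsilon^2,\ \frac r2\big),&0<r\le\frac12,\\[2pt] \big(\varepsilon^{4/(2r+1)},\ \frac r{2r+1}\big),&\frac12<r\le2,\\[2pt] \big(\varepsilon^{4/5},\ \frac25\big),&r>2.\end{cases}$$

*With probability at least $1-\eta$,*

$$\|f_z-f_\rho\|_{\rho_X}=\begin{cases}O\big(\eta^{-3/4}\,m^{-g(r)\min\{t,1\}}\big),&t\ne1,\\[2pt] O\big(\eta^{-3/4}\,(m^{-1}\log m)^{g(r)}\big),&t=1.\end{cases}$$

**Proof:** Since $\alpha_l\le\frac14$, we have $\varepsilon<1$, and so $\varepsilon^2\le\lambda<1$. Hence $QA^{1/2}\le2\varepsilon\lambda^{-1/4}$, and both terms of (1.2) are $\lesssim\eta^{-3/4}\varepsilon^{2g(r)}$. Finally, $\varepsilon^2=O(m^{-\min\{t,1\}})$ for $t\ne1$, and $\varepsilon^2=O(m^{-1}\log m)$ for $t=1$. ∎

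As $g(r)<1$, this implies the rate $o(m^{-g(r)\min\{t,1\}}\log m)$ of [1].

**Remark (the printed form of (ii)).** The right side of (1.3) in [1] reads

$$\frac{c'}\eta\lambda^{\min\{\frac r2,1\}}+\frac c\eta\varepsilon^{\frac32}+m^{-\frac32}\lambda^{-\frac14}\times1+\lambda^{-\frac14}\varepsilon^{\frac12}+B^{\frac12}.$$

To see that it needs correction, take independent samples with $y=\pm20$ equally likely and independent of $x$. Then $f_\rho=0$, and we may take $r=2$.

*The factor $c/\eta$ must cover the later terms.* Let $m=1$, $X=[0,1]$, $K(x,t)=xt$ and $P(x\le s)=\sqrt s$. Then $\|f_z\|_{\rho_X}=4\sqrt5\,x_1^3/(x_1^4+\lambda)$. For small $\lambda$ this exceeds $4\lambda^{-1/4}$ on the event $\lambda^{1/4}\le x_1\le2\lambda^{1/4}$, whose probability exceeds $\eta=\lambda^{1/8}/3$. The printed bound is only $2\lambda^{-1/4}+O(\lambda^{-1/8})$.

*The exponent $-\frac32$ cannot be kept once brackets are restored.* Let $K\equiv1$ and $\lambda=1/m$. Then $f_z=(m+1)^{-1}\sum_jy_j$ has order $m^{-1/2}$, while the bound would be $O(m^{-3/4})$.

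The argument of [1] produces the product $(1+\lambda^{-1/4}\varepsilon^{1/2})(1+B^{1/2})$ used in (ii), in parallel with (i). Replacing it by the sum $1+\lambda^{-1/4}\varepsilon^{1/2}+B^{1/2}$ costs at most a factor of 2 when $\lambda\ge\varepsilon^2$, which covers every choice in Corollary 1. If $\sum_l\alpha_l<\infty$, that variant follows from (1.2) for all $0<\lambda<1$, with $c$ depending on the sum. We do not claim the variant outside these two cases.
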